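# Entropy Calibration of Language Models without a Log-Loss Trade-off

Claude

*Autonomous unpublished manuscript*

## Abstract

A language model is entropy calibrated when the entropy of its generations equals its log loss on human text. We study whether a given model can be calibrated efficiently without raising its log loss. Known solutions either normalize over all sequences or assume a black box that predicts future entropy. We give a polynomial-time algorithm that needs neither and assumes nothing about the distribution of human text. We then match the whole distribution of log-perplexity, in every window of the text, again with no increase in log loss. Our approach carries over the online dual gradient ascent that Cai et al. (2024) developed for watermarking. The new ingredient is a capped exponential tilt, which keeps the log-loss identity of the Gibbs distribution and can be computed from rollouts. Finally, we show that efficiency has a price in model distortion: on some instances, every efficient solution must move far from the original model in KL divergence.

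## 1 Introduction

Language models are trained on human prefixes, but they generate from their own. Braverman et al. (2020) found that the entropy per token rises as a generation proceeds, although the log loss on human text stays roughly flat. Cao, Valiant and Liang (2025) found that this miscalibration improves very slowly with model size.

Existing remedies are of two kinds. The first truncates or cools each next-token distribution (Holtzman et al., 2020; Basu et al., 2021). This is cheap, but it gives up diversity, and the log loss on human text can grow without bound.

The second kind protects the log loss by looking ahead. Braverman et al. (2020) show that *global temperature scaling*, which raises the probability of the whole sequence to a power, calibrates entropy with no increase in log loss. It requires a normalization over all sequences, and their tractable variant controls only one step of lookahead. Ahmed and Singh (2026) calibrate a lookahead entropy over a fixed number of steps. Cao et al. (2025) ask whether calibration without trade-offs is possible over the full horizon. They prove that it is, provided that a black box can fit accurate predictors of future entropy. To our knowledge, no unconditional efficient solution is known. We therefore ask: *Can every language model be entropy calibrated in polynomial time without increasing its log loss? Can calibration also hold along the text and across individual samples, beyond one overall average?*

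Our starting point comes from watermarking. Cai et al. (2024) show that the least distorting red-green watermark of a given average strength shifts the logits by the Lagrange multiplier of the constraint. They track this multiplier by online gradient ascent, so the future of the text never has to be predicted. We use this replacement of prediction by feedback twice, within a text and across training texts.

Our contributions are as follows. In Section 2, we introduce the capped tilt (Proposition 2.2) and use it to answer the first question affirmatively (Theorem 2.4). We then combine it with two dual ascent procedures (Algorithms 1 and 2) to answer the second (Theorem 2.7). In Section 3, we show that no efficient method can share the small distortion of global temperature scaling (Proposition 3.1). Related literature and all proofs are in the appendices.

### 1.1 Model Setup

Let $\mathcal X$ be a finite set of prompts and $\mathcal V$ a vocabulary of size $V\ge2$. A text is a sequence $y\in\mathcal V^T$. Prompts and human texts $(x,y)$ follow an arbitrary unknown law $P$. A model $q$ has probabilities $q(y|x)=\prod_t q(y_t|x,y_{<t})$. Its entropy and log loss, in nats per text, are
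$$H(q)=\mathbb E_{x\sim P,\,y\sim q(\cdot|x)}[-\log q(y|x)],\qquad L(q)=\mathbb E_{(x,y)\sim P}[-\log q(y|x)].$$
Entropy calibration means $H(q)=L(q)$. The uniform model $u$ has $H(u)=L(u)=U:=T\log V$.

We are given independent samples from $P$ and may query the next-token distribution of a base model $p$ at any prefix. Let $B$ be a known bound such that all next-token probabilities of $p$ are at least $e^{-B}$. Necessarily $B\ge\log V$. For an accuracy $\varepsilon\in(0,1]$ and a failure probability $\delta$, put
$$N=\big\lceil\max\{T,\,V,\,B,\,\log|\mathcal X|,\,1/\varepsilon,\,\log(1/\delta)\}\big\rceil .$$
Running time counts samples, queries and real arithmetic operations. A model is *explicit* if a deterministic procedure computes its next-token probabilities exactly in time polynomial in $N$. An explicit model can thus both generate and score text. A mixture of polynomially many explicit models is explicit.

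For the second question, split the positions into $K$ consecutive *windows* of length $b=T/K$. A *segment* is a single window or the union of the first $k$ windows for some $k$. The log-perplexity of a text on a segment $I$ is
$$\mathrm{LoP}^q_I(x,y)=-\frac1{|I|}\sum_{t\in I}\log q(y_t|x,y_{<t}).$$
We write $\mathrm{Cal}_I(q)$ for the Wasserstein-1 distance between the laws of this variable on text generated by $q$ and on human text. For the whole text, $|H(q)-L(q)|/T\le\mathrm{Cal}_{[T]}(q)$.

Our constructions use a small parameter $\gamma$. We write $\mathrm{err}$ for any quantity of absolute value at most $N^C\gamma^c$, where $C,c>0$ are absolute constants that do not depend on $\gamma$. We take $\gamma=N^{-C_0}$ for a sufficiently large absolute integer $C_0$.

## 2 Trade-off between Log Loss and Calibration

### 2.1 Constrained Optimization Formulation

Let $\phi$ be a vector of statistics of a text. The closest model that reproduces their human averages solves
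$$\min_q\ \mathrm{KL}(q\|p)\quad\text{s.t.}\quad\mathbb E_q\phi=\mathbb E_P\phi. \tag{1}$$
For a multiplier $\lambda$, the Lagrangian is minimized by $q\propto pe^{-f}$ with $f=\langle\lambda,\phi\rangle$. As in Cai et al. (2024), the multiplier is the tilt. This Gibbs distribution satisfies
$$-\log\frac{q(y)}{p(y)}=f(y)-\mathbb E_qf-\mathrm{KL}(q\|p)\qquad\text{for every }y. \tag{2}$$
Average (2) over human text. Once the constraint holds, the first two terms on the right cancel, so the log loss does not increase.

The obstacle is that $q/p$ can be exponentially large on texts that no rollout of $p$ will find. We need an efficient substitute that keeps (2).

### 2.2 Analytical Properties of the Capped Tilt

We stop the normalization once it would inflate the weights too much, and give the missing mass to a fallback decoder.

**Definition 2.1 (Capped tilt).** Fix a prompt. Given a distribution $p$ of full support, a function $f$, a number $f_*$ and a fallback distribution $r$, let
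$$g=e^{1+f_*-f},\qquad w=\frac{g}{\max\{1,\mathbb E_pg\}},\qquad z=\mathbb E_pw\le1 .$$
The *capped tilt* is $q=wp+(1-z)r$. Its *nominal mean* and *divergence* are
$$\bar f=\mathbb E_p[wf]+(1-z)f_*,\qquad D=\mathbb E_p[w\log w-w+1]\ge0 .$$

The nominal mean scores every fallback text as $f_*$. It is close to $\mathbb E_qf$ when the fallback decoder can steer $f$ to that value.

**Proposition 2.2.** *For every $y$,*
$$-\log w(y)=f(y)-\bar f-D. \tag{3}$$
*Moreover, $\mathrm{TV}(q,p)\le\mathbb E_p(1-w)_+\le\sqrt{2D}$. If $f_*\le\min f$, then $w\le e$.*

Since $q\ge wp$, identity (3) bounds the log loss just as (2) does. When $f_*\le\min f$, the weights stay below $e$ however large the multiplier becomes.

Entropy needs extra care, because the statistic $-\log q$ depends on the model being built. Let $\tilde p=(1-\gamma)p+\gamma u$ and $S=-\log\tilde p$. For $\beta\ge0$, let $q_\beta$ be the capped tilt of $\tilde p$ with $f=(\beta-1)S$ and $f_*=(\beta-1)\sigma$, where:

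- for $\beta>1$, $\sigma=\log(e/\gamma)$ and $r$ is the point mass on the greedy output of $p$;
- for $\beta\le1$, $\sigma=U$ and $r=u$.

Let $D_\beta$ be its divergence, averaged over prompts.

**Proposition 2.3.** *We have $q_0=u$ and $q_1=\tilde p$. For every $\beta\ge0$, the weights satisfy $w\le e/\gamma$, and*
$$L(q_\beta)-H(q_\beta)\le\beta\,\big(L(p)-H(q_\beta)-D_\beta+3\gamma\big). \tag{4}$$

If $p$ is miscalibrated, we choose $\beta$ so that the entropy lies slightly below $L(p)$. Then (4) forces the log loss below the entropy, and a final sharpening step closes the gap between them.

**Theorem 2.4.** *There is an algorithm with running time polynomial in $N$ that, for every $P$ and $p$, outputs with probability at least $1-\delta$ an explicit model $q$ satisfying*
$$L(q)\le L(p)\qquad\text{and}\qquad|H(q)-L(q)|\le\varepsilon .$$

These are the two guarantees of Cao et al. (2025), without their black box. The first inequality has no error term, although $P$ is known only through samples.

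### 2.3 Online Algorithms with Adaptive Tilts

Matching one mean leaves much freedom. Texts of excessive entropy can be offset by greedy ones, and late positions by early ones. To exclude this, we need a fallback decoder that reaches a prescribed log-perplexity on every sample. Let $J=\lfloor b\log V\rfloor$.

**Algorithm 1 (Dual ascent within a window).** The input is a prompt, a prefix and a target $j\in\{0,\dots,J\}$. Set $\theta=1$. At each of the $b$ positions:

1. Let $p_t$ be the next-token distribution of $p$. Take $\pi$ uniform if $\theta\le0$, proportional to $p_t^{\theta}$ if $0<\theta\le2$, and the point mass on a most likely token if $\theta>2$.
2. Sample $y_t\sim\pi$.
3. Update $\theta\leftarrow\theta+\big(-\log\pi(y_t)-j/b\big)/B$.

Here the dual variable is the inverse temperature. The rule is the update of Cai et al. (2024) with surprisal in place of green-list probability. It is also a temperature version of Mirostat (Basu et al., 2021). Ties are broken in a fixed order throughout.

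For any model, let $q^{(k)}(y)$ denote the probability of the $k$-th window of $y$ given the prompt and the earlier windows. Let $r_j^{(k)}$ be this probability under Algorithm 1.

**Lemma 2.5.** *Every window that Algorithm 1 can produce satisfies $|-\log r_j^{(k)}(y)-j|\le3B$.*

Next we fix a reference model $m$, which makes the statistics independent of the model being trained. We also define a smoothing operation $q\mapsto q^\flat$:
$$m^{(k)}=\frac{p^{(k)}+u^{(k)}+\sum_{j=0}^Jr_j^{(k)}}{J+3},\qquad (q^\flat)^{(k)}=(1-\gamma)q^{(k)}+\gamma m^{(k)} .$$
The *label* of a text is the vector $c(x,y)\in\{0,\dots,J\}^K$ with entries
$$c_k(x,y)=\min\big\{J,\lfloor-\log m^{(k)}(y)\rfloor\big\}.$$
For a label $c$ and a segment $I$, let $c_I$ be the sum of $c_k$ over the windows in $I$. Let $\phi(c)$ concatenate the one-hot encodings of $c_I\in\{0,\dots,KJ\}$ over all segments. Let $r_c$ be the model that runs Algorithm 1 with target $c_k$ in window $k$.

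For a multiplier $\lambda$, let $c^\lambda$ minimize $\langle\lambda,\phi(c)\rangle$ over $\{0,\dots,J\}^K$. Dynamic programming over the states $(k,c_1+\dots+c_k)$ finds it in polynomial time. Let $q_\lambda$ be the capped tilt of $p^\flat$ with
$$f(y)=\langle\lambda,\phi(c(x,y))\rangle,\qquad f_*=\langle\lambda,\phi(c^\lambda)\rangle,\qquad r=r_{c^\lambda}.$$
The *nominal label* of a sample from $q_\lambda$ is $c^\lambda$ if it comes from the fallback, and $c(x,y)$ otherwise. The mean of $\phi$ at the nominal label is
$$\Phi_\lambda(x)=\mathbb E_{p^\flat}\big[w\,\phi(c(x,y))\big]+(1-z)\phi(c^\lambda).$$

**Algorithm 2 (Dual ascent across texts).** Set $\lambda_1=0$, $n=\gamma^{-4}$ and $\eta=\gamma^3$. For $i=1,\dots,n$:

1. Draw $(x_i,y_i)\sim P$.
2. Replace $p^\flat(\cdot|x_i)$ by the empirical law of enough rollouts to obtain an estimate $\hat\Phi_i$ with $\|\hat\Phi_i-\Phi_{\lambda_i}(x_i)\|_2\le\gamma^2$.
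3. Set $G_i=\hat\Phi_i-\phi(c(x_i,y_i))$ and $\lambda_{i+1}=\lambda_i+\eta G_i$.

Return $\bar q=\frac1n\sum_{i=1}^n q_{\lambda_i}$.

Step 2 needs only polynomially many rollouts because $g\le e$.

### 2.4 Algorithm Analysis

Let $d(\lambda)=\mathbb E_P[\Phi_\lambda(x)-\phi(c(x,y))]$ be the constraint violation. Let $D(\lambda)$ be the divergence of $q_\lambda$, averaged over prompts. Write $\bar d$ and $\bar D$ for their averages over $\lambda_1,\dots,\lambda_n$.

**Proposition 2.6.** *With probability at least $1-\delta/2$,*
$$\|\bar d\|_2\le\mathrm{err}\qquad\text{and}\qquad L(\bar q)\le L(p^\flat)-\bar D+\mathrm{err}.$$

To finish, we make $\bar q$ explicit, smooth it, and compare its log loss with that of $p$ on fresh samples. If no improvement can be certified, the term $\bar D$ lets us conclude that $p$ was already calibrated.

**Theorem 2.7.** *Let $b$ divide $T$. There is an algorithm with running time polynomial in $N$ that, for every $P$ and $p$, outputs with probability at least $1-\delta$ an explicit model $q$ satisfying $L(q)\le L(p)$ and*
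$$\mathrm{Cal}_I(q)\le\frac{3B+O(\log N)}{b}\qquad\text{for every segment }I .$$

The parameter $\varepsilon$ plays no role here and may be set to one. For windows much longer than $B+\log N$, the entropy curve of the generations follows the log-loss curve of human text. The variation of log-perplexity from one text to another is reproduced as well.

## 3 Discussions on Model Distortion

### 3.1 Distortion as the Cost of Efficiency

Global temperature scaling solves (1) with $\phi=-\log p$, so its distortion $\mathrm{KL}(q\|p)$ is at most $\mathrm{KL}(P\|p)$. Our fallback decoders have no such bound. The next result shows that no efficient method has one.

**Proposition 3.1.** *Let $T$ be even, and let $a\le T/4$ and $Q$ be positive integers with $Q+1\le2^a/1000$. There is a random instance $(P,p)$ with one prompt, $V=2$, $B=\log4$ and $\mathrm{KL}(P\|p)=a\log2$ for which the following holds. Suppose a method builds a model $q$ from at most $Q$ samples, and makes at most $Q$ queries in total for training and for generating one text. Then, with probability at least $0.9$,*
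$$H(q)\le L(p)+T/100\quad\Longrightarrow\quad\mathrm{KL}(q\|p)\ge T/50-1 .$$

Take $a$ of order $\log^2T$. Global temperature scaling then has polylogarithmic distortion, whereas every polynomial-time solution has linear distortion. In particular, Theorem 2.4 could not have been proved by implementing global temperature scaling.

### 3.2 Scope of the Guarantees

The two theorems produce different models. Theorem 2.4 matches the mean to arbitrary accuracy, while Theorem 2.7 matches distributions to an accuracy set by the window length. Both average over prompts, as the original problem does. Neither certifies that the generated text is meaningful, since calibration concerns log-probabilities alone. We have not optimized the polynomials and make no claim of practical speed.

## 4 Conclusion

Entropy calibration with no increase in log loss is possible in polynomial time, and it does not require a predictor of future entropy. The capped tilt preserves the identity that protects the log loss, and online dual ascent steers the mass that rollouts cannot place. Together they also calibrate the distribution of log-perplexity along the text. What efficiency costs, in the worst case, is distortion from the base model.

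## Appendix A. Related Literature

**Temperature and perplexity control.** Shih et al. (2023) approximate global temperature scaling by fine-tuning. Mattei and Loureiro (2026) show that sequence entropy need not be monotone in a token-level temperature. Feedback on observed surprisal is due to Basu et al. (2021), and we claim no novelty for Algorithm 1 on its own. Sima et al. (2026) study online entropy maximization under a cross-entropy budget, which is a different objective from preserving log loss on human text.

**Moment matching.** Problem (1) is a classical information projection. Braverman et al. (2020) and Khalifa et al. (2021) apply it to language models. Repeatedly correcting a model against tests that distinguish it from the data is the method of Trevisan et al. (2009) and Dwork et al. (2021). The capped tilt lets such corrections accumulate while the model remains efficient to sample and to score.

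**Online optimization and sampling.** The telescoping argument for Algorithm 2 is standard (Zinkevich, 2003; Agrawal and Devanur, 2015) and is the one used by Cai et al. (2024). Sampling from estimated prefix probabilities, as in Lemma B.1, goes back to Jerrum et al. (1986).

## Appendix B. Proofs in Section 2

We make polynomially many Monte Carlo estimates. Each averages variables bounded by a polynomial in $N$ and $1/\gamma$. In particular, this bound holds for $-\log q$ whenever we estimate $H(q)$ or $L(q)$. By Hoeffding's inequality, polynomially many samples make all estimates accurate to within $\gamma^2$, except with probability $\delta/4$ in total. We argue on this event, and allot another $\delta/4$ to all uses of Lemma B.1.

Two distributions on $M$ points at total variation distance $t$ have entropies differing by at most $t\log M+h(t)$, where $h$ is the binary entropy (Audenaert, 2007). Since $h(t)\le2\sqrt t$, Jensen's inequality gives
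$$|H(q)-H(q')|\le(U+2)\sqrt{\mathbb E_x\mathrm{TV}(q,q')}. \tag{5}$$

### B.1 Proof of Proposition 2.2

Write $w=e^{\kappa-f}$ for a constant $\kappa$. If $z<1$, then $w=g$ and $\kappa=1+f_*$. Hence $(1-z)(1+f_*)=(1-z)\kappa$ in all cases. Using $\mathbb E_p[w\log w]=D-(1-z)$, we get
$$\bar f=\kappa z-\mathbb E_p[w\log w]+(1-z)f_*=\kappa z-D+(1-z)(1+f_*)=\kappa-D .$$
This is (3).

Since $q\ge wp$, we have $\mathrm{TV}(q,p)=\sum_y(p-q)_+\le\mathbb E_p(1-w)_+$. The standard inequality $3(w-1)^2\le(2w+4)(w\log w-w+1)$ and Cauchy–Schwarz give
$$(\mathbb E_p|w-1|)^2\le\tfrac{2z+4}{3}D\le2D .$$
Finally, $f_*\le\min f$ implies $w\le g\le e$. ∎

### B.2 Making Capped Tilts Explicit

**Lemma B.1.** *Let $\bar q$ be the average of $n$ capped tilts of an explicit model $p'$ of full support, where $n$ is polynomial in $N$. Suppose that each $g_i$ is computable in polynomial time, each $r_i$ is explicit, and each $w_i\le e/\gamma$. Put*
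$$q^\circ=(1-\gamma)\bar q+\frac{\gamma}{n+1}\Big(p'+\sum_ir_i\Big).$$
*In time polynomial in $N$ and $\log(1/\delta')$, we can build an explicit model $\hat q$ such that, with probability at least $1-\delta'$, all its next-token probabilities are within a factor $e^{\pm\gamma/T}$ of those of $q^\circ$. In particular, $\mathrm{TV}(\hat q,\bar q)\le\mathrm{err}$ for every prompt, and $L(\hat q)\le L(\bar q)+\mathrm{err}$.*

*Proof.* Draw and store an $R\times T$ array of independent uniform variables. For any prompt $x$ and prefix $v$, inverse transform sampling turns its rows into $R$ independent continuations under $p'$.

By Hoeffding's inequality, the average of $w_i$ over these continuations is within $\xi$ of $\mathbb E_{p'}[w_i|x,v]$, except with probability $2\exp(-2R\xi^2\gamma^2/e^2)$. There are at most $n|\mathcal X|V^{T+1}$ triples $(i,x,v)$. So a value of $R$ polynomial in $N$, $1/\xi$ and $\log(1/\delta')$ makes all these averages accurate at once.

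Let $\hat g_i(v)$ be the corresponding average of $g_i$, which we can compute. Accuracy at the empty prefix gives
$$\max\{1,\hat g_i(\emptyset)\}=(1\pm\xi)\max\{1,\mathbb E_{p'}g_i\}.$$
Therefore $\hat g_i(v)/\max\{1,\hat g_i(\emptyset)\}$ estimates $\mathbb E_{p'}[w_i|x,v]$ within $O(\xi/\gamma)$. Also, $(1-\hat g_i(\emptyset))_+$ estimates $1-z_i$ within $\xi$.

The prefix probability $q^\circ(v|x)$ is a linear combination of the computable numbers $p'(v|x)$ and $r_i(v|x)$. Each coefficient is at least $\gamma/(n+1)$ and has just been estimated within $O(\xi/\gamma)$. Take $\xi$ to be a small constant times $\gamma^3/(nT)$. Every prefix probability is then estimated within a factor $e^{\pm\gamma/(2T)}$.

Define $\hat q$ by normalizing these estimates over the next token. With the array fixed, this procedure is deterministic. The last two claims follow from $\hat q\ge e^{-\gamma}(1-\gamma)\bar q$. ∎

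### B.3 Proof of Proposition 2.3

Put $\alpha=\beta-1$, so that $g=e\,(e^\sigma\tilde p)^\alpha$. At $\beta=1$ this gives $w=1$, and at $\beta=0$ it gives $w=u/\tilde p$.

For $\beta\le1$, the bound $\tilde p\ge\gamma u$ yields $w\le g\le e/\gamma$. For $\beta>1$, there are two cases. If $\tilde p(y)\le\gamma/e$, then $w(y)\le e$. Otherwise $w(y)\le1/\tilde p(y)\le e/\gamma$.

Fix a prompt and let $H$ be the entropy of $q_\beta$ at this prompt. Put $\mu=w\tilde p$ and $A=\mathbb E_{\tilde p}[wS]+(1-z)\sigma$, so that $\bar f=\alpha A$. By (3),
$$-\log q_\beta(y)\le-\log\mu(y)=\beta S(y)-\alpha A-D. \tag{6}$$
We also have
$$-\sum_y\mu\log\mu=\mathbb E_{\tilde p}[wS]-\mathbb E_{\tilde p}[w\log w]=A-D-(1-z)(\sigma-1).$$

If $\beta>1$, the fallback is a point mass. Subadditivity of $-t\log t$ gives
$$H\le A-D+(1-z)\log\frac{\gamma}{1-z}\le A-D+\gamma .$$
If $\beta\le1$, concavity of entropy and $z\log z\ge z-1$ give
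$$H\ge-\sum_y\mu\log\mu+z\log z+(1-z)U\ge A-D .$$

In both cases $\alpha A\ge\alpha(H+D)-\beta\gamma$. Substituting in (6),
$$-\log q_\beta(y)-H\le\beta\,(S(y)-H-D+\gamma).$$
Average over $P$ and use $L(\tilde p)\le L(p)+2\gamma$. ∎

### B.4 Proof of Theorem 2.4

*Step 1: Two easy cases.* Compute estimates $\hat H$ and $\hat L$ of $H(p)$ and $L(p)$. If they differ by at most $\varepsilon/2$, output $p$. Otherwise (5) gives $|H(\tilde p)-L(p)|\ge\varepsilon/3$. Put
$$\tau=\frac18\Big(\frac{\varepsilon}{4(U+2)}\Big)^4,\qquad H^*=\hat L-\tau .$$
We choose $C_0$ so large that every $\mathrm{err}$ below is smaller than $\tau/2$. If $H^*\ge U$, output $u$, which is calibrated and has $L(u)\le L(p)$. From now on, assume $H^*<U$.

*Step 2: Choosing the tilt.* We claim that
$$|H(q_\beta)-L(p)|\le2\tau\quad\Longrightarrow\quad D_\beta\ge4\tau. \tag{7}$$
Indeed, the hypothesis gives $|H(q_\beta)-H(\tilde p)|\ge\varepsilon/4$. By (5), Proposition 2.2 and Jensen's inequality, this difference is at most $(U+2)(2D_\beta)^{1/4}$.

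At $\beta=0$ the entropy is $U>H^*$. At $\beta=1/\gamma$, the left side of (4) is at least $-U$, so
$$H(q_\beta)+D_\beta\le L(p)+\mathrm{err}.$$
If $H(q_\beta)\ge H^*$ held there, (7) would apply and give $H(q_\beta)\le L(p)-4\tau+\mathrm{err}<H^*$, a contradiction. Thus $H(q_{1/\gamma})<H^*$.

Consider the grid of spacing $\gamma$ on $[0,1/\gamma]$, which contains $1$. We have $|\sigma-S|\le U+\log(e/\gamma)$, so $\log w$ changes by $\mathrm{err}$ between neighboring points. The fallback switches only at $\beta=1$, where it has no mass. By (5), neighboring entropies therefore differ by $\mathrm{err}$.

Hence some grid point has $H(q_\beta)=H^*+\mathrm{err}$. We find one by applying Lemma B.1 at each point and estimating the entropy. At that point, (4) and (7) give
$$L(q_\beta)-H(q_\beta)\le\beta(\tau-4\tau+\mathrm{err})\le0 .$$
Its explicit version satisfies
$$L(\hat q)\le H(\hat q)+\mathrm{err},\qquad H(\hat q)\le L(p)-\tau+\mathrm{err}. \tag{8}$$

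*Step 3: Closing the gap.* For $s\in[0,1-\gamma]^T$, modify $\hat q$ at position $t$ by mixing its next-token distribution, with weight $s_t$, with the point mass on its most likely token. Start from $s=0$. Raise $s_T$ to $1-\gamma$ in steps of $\gamma^2$, then do the same for $s_{T-1}$, and continue down to $s_1$.

While $s_t$ is being raised, the law of the first $t-1$ tokens is unchanged. The new distribution at position $t$ majorizes the original one, so its entropy is no larger. Each later position contributes entropy at most $\mathrm{err}$. Thus $H\le H(\hat q)+\mathrm{err}$ along the whole path.

Each step multiplies every sequence probability by a factor in $[1-\gamma,\,1+V\gamma^2]$, so it changes $L$ and $H$ by $\mathrm{err}$. At the start, $H-L\ge-\mathrm{err}$ by (8). At the end, $H-L\le H\le\mathrm{err}$. Some point of the path therefore has $|H-L|\le\mathrm{err}$.

Output the point $q$ with the smallest estimated $|H-L|$. Then $|H(q)-L(q)|\le\mathrm{err}\le\varepsilon$, and
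$$L(q)\le H(q)+\mathrm{err}\le L(p)-\tau+\mathrm{err}<L(p).\qquad∎$$

### B.5 Proof of Lemma 2.5

For $0<\theta\le2$, each token has surprisal at most $\theta B+(1-\theta)_+\log V\le2B$. The sampled token also has surprisal at most $2B$ in the other two regimes. Since $0\le j/b\le\log V\le B$, every update lies in $[-1,2]$.

When $\theta\le0$, the surprisal is $\log V$ and $\theta$ does not decrease. When $\theta>2$, the surprisal is zero and $\theta$ does not increase. Hence $\theta$ stays in $[-1,4]$. Summing the updates gives
$$-\log r_j^{(k)}(y)-j=B(\theta_{\mathrm{final}}-1)\in[-2B,3B].\qquad∎$$

### B.6 Proof of Proposition 2.6

Let $\rho(\lambda)=\mathbb E_P[-\log w_\lambda]$, and let $\bar\rho$ be its average over the iterates. By Proposition 2.2,
$$\rho(\lambda)+D(\lambda)=-\langle\lambda,d(\lambda)\rangle,\qquad\rho(\lambda)\ge-1. \tag{9}$$

There are at most $2K$ segments, and $\hat\Phi_i$ is a convex combination of vectors $\phi(c)$. Hence $\|G_i\|_2\le2\sqrt K$ and $\|\lambda_i\|_2\le2\sqrt K/\gamma$ always.

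Given the past, $\Phi_{\lambda_i}(x_i)-\phi(c(x_i,y_i))$ has mean $d(\lambda_i)$, and it lies within $\gamma^2$ of $G_i$. Since $n^{-1/2}=\gamma^2$, the Azuma–Hoeffding inequality gives, except with probability $\delta/4$,
$$\frac1n\sum_i\langle\lambda_i,G_i-d(\lambda_i)\rangle=\mathrm{err},\qquad\|\bar G-\bar d\|_2\le\mathrm{err},$$
where $\bar G=\frac1n\sum_iG_i$.

Expand $\|\lambda_{i+1}\|_2^2$, sum over $i$, and use $\lambda_{n+1}=\bar G/\gamma$. This yields
$$\frac1n\sum_i\langle\lambda_i,G_i\rangle=\frac{\|\lambda_{n+1}\|_2^2}{2\eta n}-\frac{\eta}{2n}\sum_i\|G_i\|_2^2\ge\frac{\|\bar G\|_2^2}{2\gamma}-2K\eta .$$
Combining with (9),
$$\bar\rho+\bar D+\frac{\|\bar G\|_2^2}{2\gamma}\le\mathrm{err}.$$

As $\bar\rho\ge-1$ and $\bar D\ge0$, we get $\|\bar G\|_2\le2\sqrt\gamma$, which proves the first claim. For the second, $\bar q\ge\big(\frac1n\sum_iw_{\lambda_i}\big)p^\flat$. Jensen's inequality then gives
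$$L(\bar q)\le L(p^\flat)+\bar\rho\le L(p^\flat)-\bar D+\mathrm{err}.\qquad∎$$

### B.7 Proof of Theorem 2.7

Run Algorithm 2, apply Lemma B.1 with $p'=p^\flat$, and put $q'=\hat q^{\,\flat}$. Estimate $L(p)-L(q')$. Output $q'$ if the estimate is at least $\gamma$, and output $p$ otherwise. In either case the log loss is at most $L(p)$. It remains to prove calibration.

*Step 1: Three comparisons.* Since $m^{(k)}\ge V^{-b}/(J+3)$, every text satisfies
$$|c_k+\log m^{(k)}|\le1+\log(J+3). \tag{10}$$

Next, let $\pi$ be $p^{(k)}$ or some $r_j^{(k)}$, at any fixed history. Then $\pi\le(J+3)m^{(k)}$ and $\mathbb E_\pi(\log(m^{(k)}/\pi))_+\le\mathbb E_\pi[m^{(k)}/\pi]\le1$. Hence
$$\mathbb E_\pi\big|\log(\pi/m^{(k)})\big|\le1+\log(J+3). \tag{11}$$

Finally, by Proposition 2.6, the nominal value of $c_I$ under $\bar q$ and the actual value of $c_I$ under $P$ have laws within $\mathrm{err}$ in total variation. As $0\le c_I\le KJ$, they are also within $\mathrm{err}$ in Wasserstein distance.

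*Step 2: The output is $q'$.* We first show that, for every text,
$$\big|\log q'^{(k)}-\log m^{(k)}\big|=O(\log N). \tag{12}$$
Smoothing gives $q'^{(k)}\ge\gamma m^{(k)}$. For the other direction, $q^\circ$ is a sum of multiples of the models $r_{c^{\lambda_i}}$ and a measure $Wp^\flat$ with $\gamma/(n+1)\le W\le e$. Its window conditional is a convex combination of the window conditionals of these components.

The window conditional of $Wp^\flat$ is at most $e(n+1)\gamma^{-1}(p^\flat)^{(k)}$. Both $(p^\flat)^{(k)}$ and $r_j^{(k)}$ are at most $(J+3)m^{(k)}$. Passing from $q^\circ$ to $\hat q$ costs a factor $e^\gamma$, and smoothing preserves the resulting bound. This proves (12).

Let $I$ consist of $k_I$ windows. By (10) and (12), $|I|\,\mathrm{LoP}^{q'}_I$ is within $k_I\,O(\log N)$ of $c_I$ on every text, human or generated. Also $\mathrm{TV}(q',\bar q)\le\mathrm{err}$, so the laws of $c_I$ under $q'$ and $\bar q$ are within $\mathrm{err}$.

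Under $\bar q$, the actual and nominal labels differ only on fallback samples. On those samples, Lemma 2.5, (10) and (11) bound the expected absolute difference by $3B+O(\log N)$ per window. The last comparison of Step 1 and the triangle inequality now give
$$|I|\,\mathrm{Cal}_I(q')\le k_I\big(3B+O(\log N)\big)+\mathrm{err}.$$
Divide by $|I|=k_Ib$.

*Step 3: The output is $p$.* In this case $L(p)-L(q')\le2\gamma$. For every window and every text,
$$\log\frac{(p^\flat)^{(k)}}{p^{(k)}}\ge-2\gamma+\Big(\log\frac{\gamma m^{(k)}}{p^{(k)}}\Big)_+ .$$
Proposition 2.6 and Lemma B.1 give $L(q')\le L(p^\flat)-\bar D+\mathrm{err}$, because smoothing costs at most $2K\gamma$. Combining these three bounds,
$$\bar D+\sum_k\mathbb E_P\Big(\log\frac{\gamma m^{(k)}}{p^{(k)}}\Big)_+\le\mathrm{err}. \tag{13}$$

Together with $p^{(k)}\le(J+3)m^{(k)}$, this shows that $|\log(p^{(k)}/m^{(k)})|$ has mean $O(\log N)$ under $P$. The same holds under $p$ by (11). By (10), under both laws, the mean absolute difference between $|I|\,\mathrm{LoP}^p_I$ and $c_I$ is at most $k_I\,O(\log N)$.

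It remains to compare the laws of $c_I$ in total variation. Its laws under $p$ and $p^\flat$ are within $K\gamma$. The nominal label law of $q_\lambda$ dominates the image of $w_\lambda p^\flat$ under $c$. By Proposition 2.2 and Jensen's inequality, the law under $p^\flat$ is therefore within $\sqrt{2\bar D}$ of the nominal law under $\bar q$. This is $\mathrm{err}$ by (13). The nominal law is within $\mathrm{err}$ of the human law by Step 1.

Since $0\le c_I\le KJ$, we conclude that $\mathrm{Cal}_I(p)=O(\log N)/b$. ∎

## Appendix C. Proofs in Section 3

### C.1 Proof of Proposition 3.1

Let $\ell=T/2$, and let $A$ be a uniformly random subset of $\{0,1\}^\ell$ of size $2^{\ell-a}$. Under $p$, the first half of the text is uniform. The second half consists of independent Bernoulli$(1/4)$ bits if the first half lies in $A$, and is uniform otherwise. Let $P$ be $p$ conditioned on the first half lying in $A$. Then
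$$\mathrm{KL}(P\|p)=a\log2,\qquad U-L(p)=\ell\,(\log2-h(1/4))\ge0.13\,\ell .$$

We may assume that all training samples are drawn first. Let $A_0\subseteq A$ be the set of their first halves. A query reveals at most whether one string lies in $A$. Treat the first half of the generated text as one more query.

Given everything seen so far, $A$ is uniform among the consistent sets of its size. A string not yet seen therefore lies in $A$ with probability at most $2^{\ell-a}/(2^\ell-2Q)\le2^{1-a}$. So the generated first half lies in $A\setminus A_0$ with probability at most $(Q+1)2^{1-a}\le0.002$. By Markov's inequality, with probability at least $0.9$ over the instance and the training, $q$ gives this event mass at most $0.02$. Assume that it does.

Let $s$ be the probability under $q$ that the first half lies in $A_0$. Under $p$, that probability is at most $Q2^{-\ell}\le2^{-\ell/2}$. The data processing inequality gives $\mathrm{KL}(q\|p)\ge(s\ell/2-1)\log2$, and hence
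$$s\ell\le2.9\,\mathrm{KL}(q\|p)+2. \tag{14}$$

The function $\log(p/u)$ vanishes when the first half is outside $A$, and is at most $\ell\log(3/2)\le0.41\,\ell$ otherwise. If $H(q)\le L(p)+0.02\,\ell$, then
$$\mathrm{KL}(q\|p)=U-H(q)-\mathbb E_q\log\frac pu\ge0.11\,\ell-0.41(s+0.02)\ell\ge0.1\,\ell-0.41\,s\ell .$$
With (14), this gives $2.19\,\mathrm{KL}(q\|p)\ge0.1\,\ell-0.82$. Therefore $\mathrm{KL}(q\|p)\ge T/50-1$. ∎
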